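# Without a Ridge, Infinite Transformers Capture #P

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidovich and Ringel proved that every task captured by a lazy infinite-width transformer has a heuristic scheme running in time $O(T^{3+\epsilon})$ at context length $T$. Their proof assumes control of the kernel coefficients, which a fixed ridge provides and unregularized gradient flow does not. We show that the low-complexity bias disappears with the ridge. Using $O(\sqrt{\log T})$ adaptation samples, the ridgeless NNGP and NTK predictors of a single transformer block capture a polynomial-time encoding of every function in #P, including the permanent and the bits of a prime factorization. They also capture $k$-clique counting in a fixed token dimension, for every $k$. For the NNGP with ridge $T^{-r}$, the largest complexity exponent of a captured task is $\Theta(r)$, under a standard hardness assumption. Our constructions also show that evaluating infinite-width softmax attention kernels to high precision is #P-hard.

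## 1 Introduction

When a neural network favors simple solutions, the preference may come from its architecture or from the way it is trained. Combinatorial tasks help separate these explanations, because their difficulty can be measured as instances grow. Davidovich and Ringel [1] say that a transformer *captures* a task if it stays accurate at every size $T$ after only $O(\log T)$ further samples. They evaluate the infinite-width kernel by Monte Carlo (MC) and conclude that a captured task can be solved on most inputs in time $O(T^{3+\epsilon})$.

That argument needs the coefficients of the kernel predictor to be small, as they are under a fixed ridge [1, Remark 4.2]. Plain gradient flow, however, converges to the *ridgeless* predictor [2], whose coefficients can be arbitrarily large. We ask whether the complexity bias survives there.

There is reason to expect that it would. The predictor is still a sum of $O(\log T)$ kernel evaluations. For fully connected ReLU networks these have closed forms [3], so even exponentially large coefficients cost only polynomially many extra digits. Softmax attention turns out to behave differently.

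| Ridge | Tokens | Example of a captured task | Complexity exponent |
|---|---|---|---|
| Constant [1] | Bounded | | At most $3+\epsilon$ |
| $T^{-r}$ | Bounded diameter, dimension $O(r)$ | Counting $\Theta(r)$-cliques | $\Theta(r)$ |
| $0\le\kappa\le2^{-T}$ | Norm $\le2$, dimension $\le2k^2$ | Counting $k$-cliques | $\Omega(k)$ |
| $0\le\kappa\le2^{-T}$ | Norm $\le2$, dimension $\le T$ | Any function in #P | No finite bound |

*Table 1: Results for one block. Capture is unconditional and holds for both kernels. The lower bounds use standard hardness assumptions. The upper bound in the second row is for the NNGP.*

We make the following contributions.

- **Counting with One Attention Layer:** We arrange tokens so that the mean attention output is proportional to a prescribed count, up to negligible error (Propositions 4.3 and 4.4).
- **Ridgeless Capture:** We show that kernel interpolation recovers this count from $O(\sqrt{\log T})$ random samples, simultaneously on all instances of size $T$ (Theorem 4.5). Hence no polynomial bounds the complexity of captured tasks, unless $\#\mathrm P\subseteq\mathrm{FP/poly}$ (Corollary 4.6).
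- **Kernel Evaluation:** We prove that high-precision evaluation of the attention NNGP and NTK is #P-hard (Corollary 4.7).
- **Matching Bounds:** We determine, up to a constant factor, how the complexity exponent grows as the ridge shrinks (Corollary 4.9).

## 2 Related Work

**Infinite-width Attention.** Hron et al. [4] derived the softmax attention kernels. They described the resulting integral as intractable and estimated it by MC. The closest work to ours is [1], which bounds the cost of that estimate. Our results are consistent with its kernel theorem and show that its assumption on the coefficients cannot be removed. We know of no earlier superpolynomial hardness result for this integral, or for capture.

**Complexity of Attention.** Conditional quadratic lower bounds are known for approximating finite attention layers [5, 6]. In the other direction, subsampling tokens evaluates a fixed transformer to fixed accuracy at a cost independent of $T$ [7]. These results concern given weights, for which a forward pass is always available. Our hardness comes from integrating over the weights.

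**Hard Kernels.** Backurs, Indyk and Schmidt [8] proved conditional quadratic lower bounds for high-accuracy kernel training. Quantum kernels have been designed to learn classically hard concepts [9, 10]. Here the kernel is standard and fixed in advance, and the hardness lies in a single prediction.

**Counting and Volumes.** We use Valiant's theorem [11] and the classical expression of matching counts as Gaussian moments. Our second encoding borrows the idea of representing a clique problem by cutting a product of polygons, as in Knauer, König and Werner [12]. The average-case reductions in Appendix C are standard and are credited there.

## 3 Problem Formulation and Main Definitions

### 3.1 Transformer Setting

We use one block of the architecture in [1, App. A.1], read at the last token. It consists of unmasked softmax attention, LayerNorm with constant $\varepsilon>0$, an activation $\phi\in\{\mathrm{ReLU},\mathrm{GeLU}\}$, and an affine map with variances $\sigma_W^2>0$ and $\sigma_b^2$. These constants are rational, and LayerNorm has gain one and offset zero.

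For $X=(x_1,\dots,x_T)\in\mathbb R^{T\times d}$, the embedding is normalized so that the incoming covariance and NTK both equal $XX'^\top$. When $d$ grows with $T$, we pad with zero coordinates, which changes neither kernel.

The limiting scores are Gaussian with covariance $\langle x_a,x'_b\rangle\langle x_c,x'_e\rangle$ [4]. They can therefore be written as $x_a^\top Mx_c$, where $M$ has independent standard Gaussian entries. Let $v_X(M)$ and $C_X(M)$ be the mean and covariance of the tokens under the weights $\mathrm{Softmax}((x_T^\top Mx_c)_c)$. Put

$$
\Sigma(X,X')=\mathbb E\langle v_X,v_{X'}\rangle,\qquad
\Theta(X,X')=3\Sigma(X,X')+4\langle x_T,x'_{T'}\rangle\,\mathbb E\operatorname{Tr}(C_XC_{X'}).
$$

Let $\rho_X=\sqrt{\Sigma(X,X)+\varepsilon}$. We regard $\hat v_X=v_X/\rho_X$ as a vector in the Hilbert space of square-integrable functions of $M$. Let $G$ be the centered Gaussian process on this space whose covariance is the inner product. The recursions of [1, App. B.2] give

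$$
\begin{aligned}
K_{\rm NNGP}(X,X')&=\sigma_b^2+\sigma_W^2\,\mathbb E[\phi(G\hat v_X)\phi(G\hat v_{X'})],\\
K_{\rm NTK}(X,X')&=K_{\rm NNGP}(X,X')+\sigma_W^2\frac{\Theta(X,X')}{\rho_X\rho_{X'}}\,\mathbb E[\phi'(G\hat v_X)\phi'(G\hat v_{X'})].
\end{aligned}\tag{1}
$$

We write $K$ for either kernel and $\mathcal H$ for its reproducing kernel Hilbert space.

### 3.2 Task Capture and EPTHS

A task is an integer-valued function $g$ together with input distributions $\mu_T$. As in [1, Remark 4.1], a training stage with ridge $\kappa\ge0$ updates the predictor by

$$
f_{\rm new}=f_{\rm old}+\sum_\nu\alpha_\nu K(\cdot,X_\nu),\qquad
\alpha=(\mathbf K+\kappa I)^{+}\big(g(X_\nu)-f_{\rm old}(X_\nu)\big)_\nu .\tag{2}
$$

Here $\mathbf K$ is the Gram matrix and $+$ denotes the pseudoinverse. The first stage starts from zero. A stage at size $T$ draws independent samples from $\mu_T$ and uses ridge $\kappa_T$.

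**Definition 3.1 (Capture [1]).** The kernel *captures* $g$ if for every small $\delta>0$ there are $T_0,P_0,C_0$ with the following property. Train on $P_0$ samples of size $T_0$, and then on at most $C_0\log(T/T_0)$ samples of size $T$. For every $T\ge T_0$, with probability at least $1-\delta$ over training, the resulting predictor satisfies

$$\Pr_{X\sim\mu_T}\big[|f_T(X)-g(X)|<1/3\big]>1-\delta .$$

This is the PAC form of the definition [1, App. A.3]. In our results, fixing successful training samples also gives the form in [1, Definition 3.1].

An *efficient polynomial-time heuristic scheme* (EPTHS) of exponent $c$ computes $g$ with probability above $1-\delta$ in time $O_\delta(T^c)$, for every $\delta$ and all large $T$. We count bit operations. Since [1] does not charge for training, we allow advice depending on $T$ and $\delta$, and count its length as running time. Our hardness assumptions are accordingly about circuits.

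**Assumption 3.2 (Clique hardness).** There is $c>0$ such that, for all large $k$, detecting a $k$-clique in an $n$-vertex graph has no circuits of size $O(n^{ck})$.

This is the usual consequence of the nonuniform exponential time hypothesis [13].

### 3.3 Encoded Tasks

Reserve two token coordinates, called the *tag plane*, and a further coordinate vector $e_0$. Define

$$\ell(X)=\mathbb E\langle v_X,e_0\rangle/\rho_X .$$

**Definition 3.3 (Encoding).** An encoding of an integer-valued function $F$ specifies, for each large $T$, a finite set of inputs, a rational amplitude $R\ge1$, and a scale $s_T\in(0,1/2)$. To each input $x$ it assigns rational *payloads* $p_1,\dots,p_T$. These have norm at most $2$, are orthogonal to the tag plane, and satisfy $p_T=0$. For every unit vector $u$ in the tag plane, the sequence $X(x,u)=(Ru+p_c)_{c\le T}$ must satisfy

$$|\ell(X(x,u))/s_T-F(x)|\le 1/(2T).$$

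For such a sequence, softmax cancels the score $R^2u^\top Mu$ shared by all tokens. With the standard Gaussian vector $\xi=M^\top u$, we obtain

$$
v_X=Ru+\frac{\sum_c p_c\,e^{R\langle\xi,p_c\rangle}}{\sum_c e^{R\langle\xi,p_c\rangle}},
\qquad 0\le\rho_X^2-R^2-\varepsilon\le\max_c\|p_c\|^2 .\tag{3}
$$

To turn an encoding into a task, set $g(X(x,u))=F(x)$. Add two constant sequences, the *anchors* $X_\pm=(\pm\tau e_0,\dots,\pm\tau e_0)$, with labels $\pm1$. They satisfy $\ell(X_\pm)=\pm\ell_T$, where $\ell_T=\tau/\sqrt{\tau^2+\varepsilon}$.

Choose a rational $\tau>0$ with $0\le\ell_T/s_T-1\le1/(2T(1+\max|F|))$. Every instance of size $T$ then satisfies

$$|\ell(X)/\ell_T-g(X)|\le1/T .\tag{4}$$

In particular, $g$ is well defined.

Finally, fix **any** distribution of inputs $x$ at each size. The measure $\mu_T$ gives each anchor the vanishing probability $(\log T)^{-1/2}$. Otherwise it returns $X(x,u)$, with an independent tag $u$ uniform among

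$$u_i=\frac{(L^2-i^2,\;2iL)}{L^2+i^2},\qquad 0\le i<L=\lceil\log^2T\rceil .$$

The finitely many small sizes may be defined arbitrarily.

## 4 Complexity of Ridgeless Capture

### 4.1 Ridgeless Predictor

The anchors place $\ell$ exactly in the span of the training data.

**Lemma 4.1 (Anchor identity).** For every $X$,

$$K(X,X_+)-K(X,X_-)=\lambda\,\ell_T\,\ell(X),$$

where $\lambda=\sigma_W^2/2$ for the NNGP and $\lambda=2\sigma_W^2$ for the NTK. *(Proof in App. A.1.)*

The interpolant of the anchors alone is thus $\ell/\ell_T$, which solves the task by (4). The remaining samples could spoil this, because interpolation can amplify their small residuals. The tags keep these samples far enough apart to prevent it.

**Proposition 4.2 (Encodings are captured).** Suppose $s_T\ge\underline s(T)$ for a positive nonincreasing function $\underline s$. If $0\le\kappa_T\le\underline s(T)^4/T$, then both kernels capture the encoded task, using $\lceil\log(8/\delta)\sqrt{\log T}\,\rceil$ samples in a stage of size $T$. With probability at least $1-\delta$, the error is below $1/3$ on every instance of size $T$. *(Proof in App. A.3.)*

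### 4.2 Counting with Attention

A predictor sees each instance once. The count must therefore be the leading term of $\ell$, and all larger terms must cancel. Our first construction achieves this through parity in the Taylor expansion of softmax.

For a polynomial $q$, let $\mathcal B(q)$ be the set of exponent vectors of monomials that divide some monomial of $q$.

**Proposition 4.3 (Gaussian products).** Let $m,D,B\ge1$ be integers, with $m$ even. Consider lists $q_1,\dots,q_m$ of rational polynomials in $r\le T$ variables. Suppose each has degree at most $D$ and coefficient $\ell_1$-norm at most $B$, and that $T\ge2+2\sum_j|\mathcal B(q_j)|$. Put

$$I=\mathbb E_{z\sim\mathcal N(0,I_r)}\prod_{j=1}^m q_j(z).$$

There are payloads of norm at most $1$, in token dimension $r+m+3$ and with $R=1$, such that $|\ell(X)/s-I|\le1/(2T)$. The scale $s<1/2$ depends only on $m,D,B,T,\varepsilon$, and

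$$\log(1/s)=O\big(m^3D^2\log(mDBT)\big).$$

The payloads are computable in time polynomial in $T$, $D$, $\log B$ and the length of the list. *(Proof in App. B.1.)*

The second construction uses sharp attention. The mean attention output then becomes a signed sum of Gaussian volumes, and inclusion–exclusion supplies the cancellation.

**Proposition 4.4 (Cliques at polynomial precision).** Fix $k\ge3$. The number of $k$-cliques in graphs on $n=\Theta_k(\sqrt T)$ vertices has an encoding in dimension $2k+6$. Its entries have $O(k\log T)$ bits, and $s_T\ge T^{-O(k)}$. The payloads are computable in polynomial time, with degree independent of $k$. *(Proof in App. B.2.)*

### 4.3 Captured Tasks

**Theorem 4.5 (Ridgeless capture).** Each of the following has a polynomial-time encoding that both kernels capture, for every input distribution and every ridge in the stated range.

1. Any $F\in\#\mathrm P$, on inputs of length up to $T^{c_F}$ for some $c_F>0$. Tokens have norm at most $2$ and dimension at most $T$, and $0\le\kappa_T\le2^{-T}$.
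2. Counting $k$-cliques on $\Theta_k(T^{1/4})$ vertices, for fixed $k\ge3$. Tokens have norm at most $2$ and dimension at most $2k^2$, and $0\le\kappa_T\le2^{-T}$.
3. Counting $k$-cliques on $\Theta_k(T^{1/2})$ vertices, for fixed $k\ge3$. Tokens have dimension $2k+6$ and $O(k\log T)$-bit entries, each sequence has diameter at most $4$, and $0\le\kappa_T\le T^{-Ck}$ for an absolute constant $C$.

In parts 2 and 3, the degree of the polynomial time needed to encode a graph is independent of $k$.

*Proof.* For part 1, combine the parsimonious Cook–Levin reduction with Valiant's construction [11]. This produces, in polynomial time, a matrix with entries in $\{-1,0,1,2,3\}$ whose permanent is $F(x)$ times a known power of $4$. Divide one row by that power. For small enough $c_F$, padding with an identity block gives a matrix $A$ of order $N=\lfloor T^{1/4}\rfloor$ with $\operatorname{per}A=F(x)$.

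Take one variable $z_{il}$ per entry, and set

$$q_i=\sum_l A_{il}z_{il},\qquad q_{N+l}=\sum_i z_{il}.$$

A term of the product chooses one entry in each row and one in each column. Its expectation vanishes unless the two sets of entries coincide. Hence $I=\operatorname{per}A$. Proposition 4.3 applies with $m=2N$, $D=1$ and $B=3N$.

For part 2, give each $i\in[k]$ variables $z_{i,1},\dots,z_{i,k-1}$, indexed cyclically. Assign $z_{i,h}$ and $z_{i,h+1}$ to the $h$-th pair containing $i$. If the pair $\{i,l\}$ is the $h$-th for $i$ and the $h'$-th for $l$, define

$$q_{\{i,l\}}=\sum_{a\sim b}\frac{\mathrm{He}_a(z_{i,h})\mathrm{He}_a(z_{i,h+1})}{a!}\cdot\frac{\mathrm{He}_b(z_{l,h'})\mathrm{He}_b(z_{l,h'+1})}{b!}.$$

The sum runs over ordered pairs of adjacent vertices in $[n]$. Each variable occurs in exactly two factors, and the Hermite polynomials satisfy $\mathbb E[\mathrm{He}_a\mathrm{He}_b]=a!\,\mathbf 1_{a=b}$. All factors containing $i$ must therefore choose the same vertex for $i$, so $I$ counts ordered $k$-cliques.

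Divide one factor by $k!$, and append the factor $1$ if needed to make $m$ even. We have $|\mathcal B(q_j)|\le(n+1)^4$ and may take $D=4n$ and $B=n^{4n+2}$. Proposition 4.3 applies with $n=\lfloor c_kT^{1/4}\rfloor$ for a small $c_k>0$. The dimension is at most $4+\frac32k(k-1)\le2k^2$.

In both cases $\log(1/s_T)=O(T^{3/4}\log T)$, so Proposition 4.2 applies with $\underline s(T)=2^{-T/5}$. Part 3 follows from Propositions 4.2 and 4.4. ∎

**Corollary 4.6 (No EPTHS bound at zero ridge).**

1. Unless $\#\mathrm P\subseteq\mathrm{FP/poly}$, some polynomial-time samplable task captured at zero ridge has no EPTHS of any exponent.
2. Such a task exists with labels in $\{-1,0,1\}$ if factoring is hard. By this we mean that, on some polynomial-time samplable distribution of integers, no polynomial-size circuits find the least prime factor with probability $1/3$.
3. Under Assumption 3.2, every EPTHS for the tasks of Theorem 4.5(2) and (3) on uniformly random graphs has exponent $\Omega(k)$. The same holds with labels in $\{-1,0,1\}$, for a distribution sampled by polynomial-size circuits.

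*(Proof in App. C.)*

### 4.4 Kernel Evaluation Complexity

**Corollary 4.7 (Hardness of the kernel).** Evaluating either kernel to additive error $2^{-T}$ is #P-hard, even for tokens of norm at most $2$. Under Assumption 3.2, evaluating it to error $T^{-r}$ requires time $T^{\Omega(r)}$ as $r\to\infty$, even in dimension $O(r)$.

*Proof.* By Lemma 4.1 and (4), $g(X)$ is the nearest integer to $(K(X,X_+)-K(X,X_-))/(\lambda\ell_T^2)$. Two evaluations with error $\lambda\ell_T^2/10$ determine it. Apply this to the encodings in Theorem 4.5(1) and (3), with $k=\Theta(r)$ in the latter. ∎

Both statements have matching upper bounds. The first bound below is the MC argument of [1], specialized to one block.

**Proposition 4.8 (Upper bounds).** For sequences of diameter at most $4$ with $b$-bit entries, $K_{\rm NNGP}$ can be evaluated to error $\theta$ in randomized time $\mathrm{poly}(T,d,b,1/\theta)$. With a #P oracle, time $\mathrm{poly}(T,d,b,\log(1/\theta))$ suffices. *(Proof in App. D.)*

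**Corollary 4.9 (The ridge sets the exponent).** Consider tasks with $d,b\le T$, sequences of diameter at most $4$, and labels bounded by $T^r$, where $r\ge1$.

1. Every such task captured by the NNGP with ridge $T^{-r}$ has an EPTHS of exponent $O(r)$. Under Assumption 3.2, some require exponent $\Omega(r)$ as $r\to\infty$.
2. Every such task captured by the NNGP with ridge at least $2^{-\mathrm{poly}(T)}$ has an EPTHS relative to a #P oracle.

*Proof.* Fix $\delta$. The first-stage predictor is bounded and has finitely many fixed coefficients. By (2), the $P=O_\delta(\log T)$ second-stage coefficients satisfy $\|\alpha\|_1=O_\delta(PT^r/\kappa_T)$.

Evaluate each kernel entry to error $1/(7A)$, where $A$ is one plus the total $\ell_1$-norm of the coefficients. Repetition makes the failure probability negligible. This computes $f_T$ to within $1/6$, and rounding recovers $g$ whenever $|f_T-g|<1/3$. Proposition 4.8 gives both upper bounds. The lower bound is Corollary 4.6(3) with $k=\lfloor r/C\rfloor$, taking $C\ge1$ in Theorem 4.5(3). ∎

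## 5 Discussion

The architecture and the logarithmic sample budget do not by themselves limit a lazy infinite transformer to easy tasks. A single attention layer contains very small signals that encode counting problems. The ridge determines how far training may amplify them. For the NNGP, the worst-case inference cost of a captured task is polynomial in $T/\kappa$, and under Assumption 3.2 polynomial dependence on $1/\kappa$ is necessary.

Our tasks are constructed, and the two anchors are essential to the proof. The results rule out a general complexity bound at zero ridge, but do not predict that a practical finite network will learn these tasks. They concern one block in the lazy regime, with each training stage sampling at its target size.

We have not treated greater depth or schedules that mix sizes. It would also be useful to find a condition on the data distribution alone that restores a polynomial bound at zero ridge.

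## A Learning an Encoded Task

### A.1 The Anchor Identity

*Proof of Lemma 4.1.* Both activations satisfy $\phi(w)-\phi(-w)=w$ and, almost everywhere, $\phi'(w)+\phi'(-w)=1$. Also, $\hat v_{X_\pm}=\pm\ell_Te_0$ and $C_{X_\pm}=0$.

Put $U=G\hat v_X$ and $U_+=G\hat v_{X_+}$, so that $\mathbb E[UU_+]=\ell_T\ell(X)$. Since $\phi(w)-w/2$ is even, the NNGP difference is

$$\sigma_W^2\,\mathbb E[\phi(U)U_+]=\tfrac12\sigma_W^2\,\ell_T\ell(X).$$

Next, $\Theta(X,X_\pm)/(\rho_X\rho_{X_\pm})=\pm3\ell_T\ell(X)$. If $\hat v_X=0$, this vanishes. Otherwise the additional NTK term in (1) contributes

$$3\sigma_W^2\ell_T\ell(X)\,\mathbb E\big[\phi'(U)(\phi'(U_+)+\phi'(-U_+))\big]=\tfrac32\sigma_W^2\ell_T\ell(X).\qquad∎$$

### A.2 Interpolating the Residuals

**Lemma A.1.** Let $X_1,\dots,X_P$ be encoded sequences of size $T$ with distinct tags, and let $|r_\nu|\le1/T$. There is $h\in\mathcal H$ with $h(X_\nu)=r_\nu$, $h(X_\pm)=0$ and $\|h\|_{\mathcal H}\le(CL)^P/T$. The constant $C$ depends only on the architecture.

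*Proof.* Let $j=2P$, and let $b_1,\dots,b_j$ be unit vectors in the tag plane, regarded as constant functions of $M$. With $b=\sum_ic_ib_i$, define

$$H=\partial_{c_1}\cdots\partial_{c_j}\,e^{Gb-\|b\|^2/2}\big|_{c=0}.$$

The Gaussian moment generating function gives $\mathbb EH^2=\operatorname{per}(\langle b_i,b_l\rangle)\le j!$.

Write $w=\|\hat v_X\|$ and $\phi_w(y)=\mathbb E\phi(wZ+y)$, with $Z$ standard normal. On encoded sequences and anchors, $0<w\le1$. The Gaussian shift formula gives

$$h_b(X):=\mathbb E[H\phi(G\hat v_X)]=\phi_w^{(j)}(0)\prod_{i=1}^j\langle\hat v_X,b_i\rangle .\tag{5}$$

Both kernels dominate $\sigma_W^2\mathbb E[\phi(G\hat v_X)\phi(G\hat v_{X'})]$ in the positive semidefinite order. Hence $\|h_b\|_{\mathcal H}\le\sqrt{j!}/\sigma_W$.

Let $a=w$ for ReLU and $a=\sqrt{1+w^2}$ for GeLU. With $\Phi$ the normal distribution function, $\phi_w(y)=y\Phi(y/a)+(w^2/a)\Phi'(y/a)$. Expanding at zero, for even $j$,

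$$|\phi_w^{(j)}(0)|=\frac{(j-1)!!}{\sqrt{2\pi}\,a^{j-1}}\left(\frac j{j-1}-\frac{w^2}{a^2}\right)\ge\frac{\sqrt{j!}}{3\,j^{3/2}\,2^{j/2}} .\tag{6}$$

Here we used $w\le a\le\sqrt2$ and $j!\le j\,((j-1)!!)^2$.

Fix $\nu$. Take $P+1$ of the $b_i$ equal to the tag of $X_\nu$. For each $\mu\ne\nu$, take one $b_i$ perpendicular to the tag of $X_\mu$. By (3), the tag-plane component of $\hat v_{X(x,u)}$ is the constant vector $Ru/\rho_X$, and $R/\rho_X\ge(5+\varepsilon)^{-1/2}$. For the anchors this component is zero. Thus (5) vanishes at the anchors and at every $X_\mu$ with $\mu\ne\nu$.

The tags have angles $2\arctan(i/L)\in[0,\pi/2)$, so the sine of the angle between two of them is at least $1/(2L)$. Equations (5) and (6) now give $\|h_b\|_{\mathcal H}/|h_b(X_\nu)|\le(C'L)^P$. Sum the functions $r_\nu h_b/h_b(X_\nu)$ over $\nu$. ∎

### A.3 Proposition 4.2

*Proof.* Consider a stage of size $T$ with $P=\lceil\log(8/\delta)\sqrt{\log T}\,\rceil$ samples. Call it *good* if both anchors occur and the other samples have distinct tags. The failure probability is at most $2e^{-P/\sqrt{\log T}}+P^2/L$, which is at most $\delta/2$ for large $T$.

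In a good stage, (4) and Lemma A.1 give a function $h$ such that $\ell/\ell_T+h$ fits every training label exactly, with

$$\|h\|_{\mathcal H}\le(CL)^P/T=T^{-1+o(1)}.$$

Let $S:\mathcal H\to\mathbb R^P$ evaluate a function on the samples, and put $\Pi=S^*(SS^*+\kappa_TI)^+S$. Then $0\preceq\Pi\preceq I$, and (2) becomes

$$f_{\rm new}-\ell/\ell_T=\Pi h+(I-\Pi)(f_{\rm old}-\ell/\ell_T).\tag{7}$$

By Lemma 4.1, $\ell=S^*\beta$ with $\|\beta\|=\sqrt2/(\lambda\ell_T)$. If $\kappa_T=0$, then $(I-\Pi)\ell=0$. Otherwise $(I-\Pi)\ell=\kappa_TS^*(SS^*+\kappa_TI)^{-1}\beta$. Since $\kappa\sqrt y/(y+\kappa)\le\sqrt\kappa/2$ for $y\ge0$, in either case

$$\|(I-\Pi)\ell\|_{\mathcal H}\le\sqrt{\kappa_T}/(\lambda\ell_T).$$

Suppose $f_{\rm old}=a\ell+h_{\rm old}$ with $0\le a\le1/\underline s(T)$. Then $|a-1/\ell_T|\le1/\underline s(T)$, and (7) gives

$$\|f_{\rm new}-\ell/\ell_T\|_{\mathcal H}\le\|h_{\rm old}\|_{\mathcal H}+E(T),\qquad E(T)=\frac{(CL)^P}T+\frac1{\lambda\sqrt T}\longrightarrow0.$$

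Apply this to the first stage with $a=0$, and to the second with $a=1/\ell_{T_0}$. There is no second stage when $T=T_0$. With probability at least $1-\delta$,

$$\|f_T-\ell/\ell_T\|_{\mathcal H}\le E(T_0)+E(T).$$

The diagonal $K(X,X)$ is bounded uniformly over all instances. Indeed, $\|\hat v_X\|\le1$, the anchors have $C_X=0$, and encoded sequences have $\operatorname{Tr}C_X\le4$ and $\|x_T\|\le\rho_X$. Thus $\Theta(X,X)/\rho_X^2\le67$.

The reproducing property and (4) therefore give $|f_T-g|<1/3$ on every instance, once $T_0$ is large. Finally, $P/\log(T/T_0)$ is bounded over integers $T>T_0$, which supplies $C_0$. ∎

## B The Encodings

### B.1 Gaussian Products

*Proof of Proposition 4.3.* **Payloads.** Put

$$N=(2m+1)D,\qquad \Lambda=23\,TB^mN^{N+1},\qquad \eta=\frac1{12T\Lambda},$$

$$W=B(2/\eta)^D,\qquad t=\frac1{12T(4WTm)^{2m+1}},\qquad \sigma=\frac{m!\,2^m\,t^{2m+1}}{T^{m+1}}.$$

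Substitute $y_i=(e^{\eta z_i}-1)/\eta$ into $q_j$ and expand:

$$\psi_j(z):=q_j(y)=\sum_{\beta\in\mathcal B(q_j)}c_{j,\beta}\,e^{\eta\langle\beta,z\rangle}.$$

The coefficients are rational, and $|c_{j,\beta}|\le W$.

Besides the tag plane, use coordinate vectors $e_0,\dots,e_m$ and an orthogonal copy of $\mathbb R^r$. For every $j$ and $\beta\in\mathcal B(q_j)$, include the two payloads

$$\eta\beta\pm t\,(e_{j-1}+c_{j,\beta}\,e_j).$$

Add the single payload $te_m$, and fill the remaining positions, including the last, with zeros. Every payload has norm at most $\eta D+2Wt\le\eta N\le1$.

Write $p_c=tw_c+\eta\beta_c$, where $\|w_c\|\le2W$. Let $\gamma\in\mathbb R^{m+1}$ and $z\in\mathbb R^r$ be the corresponding parts of $\xi$. By (3),

$$\langle v_X,e_0\rangle=\partial_{\gamma_0}\log Z,\qquad Z=\sum_ce^{t\langle w_c,\gamma\rangle+\eta\langle\beta_c,z\rangle}.$$

**Cancellation.** Fix $z$. Write $Z=Z_0+U$, where $Z_0=\sum_ce^{\eta\langle\beta_c,z\rangle}$ and

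$$U=\sum_{j,\beta}2e^{\eta\langle\beta,z\rangle}\big[\cosh\big(t(\gamma_{j-1}+c_{j,\beta}\gamma_j)\big)-1\big]+(e^{t\gamma_m}-1).$$

Expand $\log(1+U/Z_0)$ as a formal power series in $t$. A monomial in $\gamma$ survives $\mathbb E_\gamma\partial_{\gamma_0}$ only if its exponent vector equals $e_0$ modulo $2$.

The nonzero parity vectors that can occur in $U$ are

$$e_0+e_1,\quad e_1+e_2,\quad\dots,\quad e_{m-1}+e_m,\quad e_m .$$

They are linearly independent over $\mathbb F_2$ and sum to $e_0$. A surviving product must therefore use each of them an odd number of times. The lowest-order terms with these parities are $2t^2\psi_j(z)\gamma_{j-1}\gamma_j$ and $t\gamma_m$.

Consequently, no term of degree below $2m+1$ in $t$ survives. In degree $2m+1$, only the product of these $m+1$ terms survives. It occurs in $(m+1)!$ orders, with coefficient $(-1)^m/((m+1)Z_0^{m+1})$. Since $m$ is even and $\mathbb E\,\partial_{\gamma_0}(\gamma_0\gamma_1^2\cdots\gamma_m^2)=1$, the terms through degree $2m+1$ have total expectation

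$$\sigma J,\qquad J=\mathbb E_z\Big[(T/Z_0)^{m+1}\prod_j\psi_j(z)\Big].$$

**The remainder in $t$.** We have $\langle v_X,e_0\rangle=tA(t)$, where $A(t)$ is the attention-weighted mean of the numbers $\langle w_c,e_0\rangle\in[-1,1]$. Regard $A$ as a function of a complex argument, keeping the $w_c$ fixed.

On the strip with imaginary part at most $1/(2W\|\gamma\|)$ in absolute value, every summand of $Z$ has argument in $[-1,1]$. Hence $A$ is holomorphic there and $|A|\le1/\cos1<2$. Cauchy's estimate bounds its Taylor remainder after degree $2m$ by $2(2W\|\gamma\|t)^{2m+1}$.

Moreover, $\mathbb E\|\gamma\|^{2m+2}=\prod_{i=0}^m(m+1+2i)\le(4m)^{m+1}$. It follows that

$$\left|\frac{\mathbb E\langle v_X,e_0\rangle}\sigma-J\right|\le\frac{2t^{2m+2}(4W\sqrt m)^{2m+1}}\sigma\le t(4WTm)^{2m+1}=\frac1{12T}.\tag{8}$$

**The error in $\eta$.** Let $q=\prod_jq_j$ and $\Gamma=\max(1,\|z\|_\infty)$. We have $|y_i|\le\Gamma e^{\eta\Gamma}$ and $|y_i-z_i|\le\eta\Gamma^2e^{\eta\Gamma}$. Since $q$ has degree at most $mD$ and coefficient norm at most $B^m$,

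$$|q(y)|\le B^m(\Gamma e^{\eta\Gamma})^{mD},\qquad |q(y)-q(z)|\le\eta mD\Gamma\,B^m(\Gamma e^{\eta\Gamma})^{mD}.$$

Also $|\log(T/Z_0)|\le\eta D\Gamma$. Combining these bounds and using $\eta N\le1$,

$$|(T/Z_0)^{m+1}q(y)-q(z)|\le\eta NB^m\Gamma^Ne^{\Gamma}.$$

Now $\Gamma^N\le N!\,e^\Gamma$ and $\mathbb Ee^{2\Gamma}\le(1+2r)e^2\le23T$. Therefore

$$|J-I|\le\eta\Lambda=\frac1{12T},\qquad |I|\le\Lambda/N.\tag{9}$$

**LayerNorm.** Set $s=\sigma/\sqrt{1+\varepsilon}$. By (3), $\sqrt{1+\varepsilon}/\rho_X$ lies within $\eta N$ of $1$. By (8) and (9), $|\mathbb E\langle v_X,e_0\rangle|/\sigma\le2\Lambda/N$. Normalization thus adds an error of at most $2\eta\Lambda=1/(6T)$, and $|\ell(X)/s-I|\le1/(3T)$.

The bound on $\log(1/s)$ and the running time follow from the explicit choices of $\eta$, $W$ and $t$. ∎

### B.2 Cliques at Polynomial Precision

*Proof of Proposition 4.4.* **Cones.** Let $m=\binom k2$. Let $\Omega$ be the regular $n$-gon with unit vertices $o_a$, $a\in\mathbb Z_n$, identified with the vertices of the graph. Take a standard Gaussian $z=(z_0,z_1,\dots,z_k)\in\mathbb R\times(\mathbb R^2)^k$. Define the *facet forms*

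$$\langle z_i,o_a+o_{a+1}\rangle-(1+\cos(2\pi/n))\,z_0,\qquad i\in[k],\ a\in\mathbb Z_n .$$

Let $\mathcal C$ be the event that all of them are nonpositive. Up to a null set, it says that $z_0>0$ and every $z_i/z_0$ lies in $\Omega$.

For each pair $i<l$ and each ordered adjacent pair $a\sim b$, define the *cut form*

$$\langle z_i,o_a\rangle+\langle z_l,o_b\rangle-(2-n^{-2})\,z_0 .\tag{10}$$

Let $\mathcal E_{il}$ be the event that some cut form of the pair $i<l$ is positive.

On $\mathcal C$, positivity of (10) forces $\langle z_i/z_0,o_a\rangle>1-n^{-2}$, and hence $\|z_i/z_0-o_a\|<\sqrt2/n$. The vertices are at least $4/n$ apart, so this determines $a$. The same holds for $b$.

Thus $\mathcal C\cap\bigcap\mathcal E_{il}$ is a disjoint union of regions, one for each ordered clique $(a_1,\dots,a_k)$. Rotating the planes separately shows that all these regions have the same probability $V$, which does not depend on the graph.

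The region of $(a_1,\dots,a_k)$ contains all points with $z_0\in[1,2]$ and $z_i/z_0\in o_{a_i}+(\Omega-o_{a_i})/(5n^2)$ for every $i$. Hence $V\ge c_kn^{-4k}$.

For a set $J$ of pairs, let $\mathcal C_J=\mathcal C\setminus\bigcup_{il\in J}\mathcal E_{il}$. This is the cone on which the facet forms and the cut forms of $J$ are all nonpositive. If $F$ is the number of $k$-cliques, inclusion–exclusion gives

$$\sum_J(-1)^{|J|}\Pr[\mathcal C_J]=k!\,VF.\tag{11}$$

**Payloads.** Put $\omega=n^{-(4k+5)}$ and $R=\omega^{-5}$. In a further plane, let $\zeta_J$ be the unit vertices of a regular $2^m$-gon, indexed by the sets $J$. For each $J$, form a group of payloads consisting of:

- one *marked* payload $\zeta_J+(-1)^{|J|}\omega^6e_0$;
- one payload $\zeta_J+\omega^3b$ for each form $\langle b,z\rangle$ defining $\mathcal C_J$.

Here $1\le\|b\|\le3$. Round each payload to a rational vector within distance $\omega^7$, keeping its $e_0$ and tag coordinates exact. Pad with zeros. There are $O_k(n^2)$ nonzero payloads, so we may take $n=\lfloor c'_k\sqrt T\rfloor$. Including the tag plane, the dimension is $2k+6$.

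**Attention.** Outside an event of probability $O_k(n^2\omega)$, we have $\|\xi\|\le1/\omega$, and all the quantities

$$\langle b,z\rangle,\qquad\langle\zeta_J,\xi\rangle,\qquad\langle\zeta_J-\zeta_{J'},\xi\rangle\quad(J\ne J')$$

have absolute value at least $\omega$. Assume this, and let $J^*$ maximize $\langle\zeta_J,\xi\rangle$. Consider the unscaled scores $\langle\xi,p_c\rangle$, for large $n$.

Every payload outside group $J^*$, including the zeros, trails that group by at least $\omega/2$. Within the group, the contribution $\omega^3\langle b,z\rangle$ has absolute value at least $\omega^4$. The marked coordinate contributes at most $\omega^5$, and rounding at most $\omega^6$.

So if $z\in\mathcal C_{J^*}$, the marked payload leads all others by $\omega^4/2$. Otherwise it trails some payload by that amount. Multiplication by $R$ turns this gap into $1/(2\omega)$. Only marked payloads have an $e_0$ coordinate, and therefore

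$$\omega^{-6}\langle v_X,e_0\rangle=(-1)^{|J^*|}\,\mathbf 1[z\in\mathcal C_{J^*}]+O(Te^{-1/(2\omega)}).$$

The left side always lies in $[-1,1]$. The index $J^*$ is uniform and independent of $z$. Taking expectations and using (11),

$$\omega^{-6}\,\mathbb E\langle v_X,e_0\rangle=2^{-m}k!\,VF+O_k(n^2\omega).$$

By (3), $\rho_X=R(1+O(\omega^{10}))$. Set $s_T=\omega^{11}2^{-m}k!\,V$. Since $F\le n^k$, we obtain $\ell(X)/s_T=F+O_k(n^{-3})$. This error is $o(1/T)$, and $s_T\ge T^{-O(k)}$ for large $T$.

The payloads do not involve $V$ and are computable in time $O_k(T^{O(1)})$. Only the anchors require $V$, to accuracy $n^{-O(k)}$. A Riemann sum in the fixed dimension $2k+1$ provides this in polynomial time. ∎

## C Average-case Hardness

*Proof of Corollary 4.6.* Compose an EPTHS of exponent $c\ge1$ with the encoder, and fix the best tag and random bits. For large $T$, this gives circuits of size $T^{O(c)}$ that compute $F$ with error at most $2\delta$ on the input distribution. In the clique tasks, the constant in the exponent is independent of $k$. Below we take $\delta$ small and remove randomness by amplification.

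**Permanent [14].** Let $F$ be the permanent of an $n\times n$ matrix with uniform integer entries in $[0,2^{n^2})$. Fix a prime $p\in(n!,2n!]$. Given a $0/1$ matrix $A$, draw $A'$ uniformly modulo $p$.

Each matrix $A+iA'$, $1\le i\le4n$, is uniform modulo $p$. A random integer lift is within $o(1)$ of the input distribution in total variation. If the circuit has error at most $1/20$, then with probability at least $3/4$ it answers at most $n$ of these queries incorrectly.

The polynomial $\operatorname{per}(A+iA')$ has degree at most $n$ in $i$, so Berlekamp–Welch decoding recovers it. Its value at zero is $\operatorname{per}A$, which is #P-hard to compute [11].

**Factoring [15].** Let $F(x,w)$ be the inner product modulo $2$ of the bit string $w$ with the least prime factor of $x$. This function is in #P, because the sorted prime factorization is a unique witness that can be checked in polynomial time.

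Take $w$ uniform. If the circuit has error at most $1/20$, then with probability at least $1/2$ over $x$ its error over $w$ is at most $1/10$. For such $x$, querying $w$ and $w$ with its $i$-th bit flipped reveals the $i$-th bit of the factor with probability at least $4/5$. Majority votes then recover the factor with overall probability above $1/3$.

**Cliques in uniform graphs [16].** The parity $Q(x)$ of the number of $k$-cliques is a polynomial of degree $m=\binom k2$ over $\mathbb F_2$ in the edge variables. Hence

$$Q(x)=\sum_{\emptyset\ne S\subseteq[m+1]}Q\Big(x+\sum_{i\in S}y_i\Big).$$

For independent uniform $y_i$, every argument on the right is uniform. A circuit with error at most $2^{-m-3}$ thus computes $Q$ on any graph with probability $3/4$.

If a graph contains a $k$-clique, the restriction of $Q$ to its subgraphs is a nonzero polynomial of degree $m$. It is nonzero on at least a $2^{-m}$ fraction of them. We obtain circuits of size $n^{O(c)}$ for clique detection, so Assumption 3.2 forces $c=\Omega(k)$.

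**Cliques with bounded labels [17, 18].** Call a graph *admissible* if it has at most one $k$-clique, and let $s\ge n^2$. Suppose that for every list of $s^2$ admissible graphs, some circuit of size $s$ errs on at most a quarter of the list.

There are $2^{O(s\log s)}$ such circuits. By Hoeffding's inequality, every distribution on admissible graphs has a list that matches all their error rates to within $1/12$. Every distribution therefore admits a circuit with error at most $1/3$. The minimax theorem and a majority of $O(n^2)$ circuits give a circuit that is correct on all admissible graphs.

Given an arbitrary graph, color its vertices randomly with $k$ colors and delete monochromatic edges. For each color in turn, choose $j$ uniformly in $\{0,\dots,\lceil\log_2n\rceil+1\}$. Retain each vertex of that color with probability $2^{-j}$, and delete the edges at the others.

If a clique is present at that point, then with probability $\Omega(1/\log n)$ exactly one vertex of that color belonging to a clique is retained. A graph with a clique thus ends with exactly one, with probability $\Omega_k((\log n)^{-k})$. A graph without a clique never gains one. Repetition gives clique-detection circuits of size $s\,n^{O(1)}$.

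For $s=n^{\lfloor c'k\rfloor}$, with $c'>0$ small and $k$ large, Assumption 3.2 prevents this from holding for all large $n$. So for infinitely many $n$, some list defeats every circuit of size $s$. Use the uniform distribution on that list at those sizes, and the empty graph at the others. This distribution has a polynomial-size sampler and labels in $\{0,1\}$. The anchors add only the label $-1$. ∎

## D Upper Bounds

*Proof of Proposition 4.8.* The vector $v_X(M)$ lies in the convex hull of the tokens, which has diameter at most $4$. Hence $\|v_X(M)\|\le\sqrt{\Sigma(X,X)}+4=O(\rho_X)$.

With high constant probability, $N$ draws of $M$ therefore estimate the $2\times2$ Gram matrix of $\hat v_X,\hat v_{X'}$ to within $O(N^{-1/2})$. The estimate is positive semidefinite.

The activation is Lipschitz, and positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$. Thus $K_{\rm NNGP}$ is $1/2$-Hölder in this Gram matrix, and $N=O(\theta^{-4})$ suffices. The remaining bivariate Gaussian expectation takes $O(\theta^{-2})$ samples.

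For the second claim, each of these expectations is a Gaussian integral in at most $\max(d^2,2)$ variables. The integrand is computable to any number of digits in polynomial time. Truncate the integral to a box of polynomial side length. On that box the integrand, including the density, has size and Lipschitz constant at most exponential in $\mathrm{poly}(T,d,b,\log(1/\theta))$.

A grid of exponentially small mesh then achieves the required accuracy. After rounding, the Riemann sum is an exponentially long sum of polynomial-time computable integers, divided by a known constant. Two #P queries compute its positive and negative parts. ∎
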